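\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}_n}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PA}{\mathbf{P}_{\mathcal{A}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\sign}{\mathrm{sign}}
\providecommand{\keywords}[1]{\noindent\textbf{\textit{Keywords---}} #1}

\newtheorem{proposition}{Proposition}
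\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of Asymptotic Normality for the\\ Lasso-Penalized Score Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalized score test of Voorman, Shojaie and Witten judges a feature by its correlation with the residuals of a lasso fit on the remaining features. Its reference distribution comes from a central limit theorem, which was proven by way of a convergence rate for a restricted lasso, a support recovery argument, and an asymptotic expansion. In this paper, we replace these three stages with one algebraic identity. We add the least squares fit of the errors to the population lasso coefficients, and expand the lasso objective around the resulting vector. With high probability every term of the expansion is non-negative, and the test statistic is then exactly a fixed linear combination of the errors. The proof needs less than the original: we assume no bound on the correlation between active and inactive features or on the entries of the design, and we weaken the signal strength condition.
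\end{abstract}

\keywords{central limit theorem, high-dimensional inference, lasso, noiseless lasso, score test}

\section{Introduction}\label{sec:intro}

Suppose that we observe an outcome $\y\in\mathbb{R}^n$ along with $d$ features, and wish to know whether one of them, $\x\in\mathbb{R}^n$, is associated with $\y$ after adjusting for the others, $\Z\in\mathbb{R}^{n\times(d-1)}$. A natural model is
\begin{equation}\label{eq:model}
\y=\alpha\x+\Z\bbeta+\beps,
\end{equation}
with mean-zero errors $\beps$. If $d$ exceeds $n$, least squares cannot be used to make the adjustment. \citet{VSW2014} proposed making it with the lasso \citep{tibs1996}, and called the result the \emph{penalized score test}. Their main theorem (their Proposition~3) states that the standardized test statistic is asymptotically $N(0,1)$ under the null hypothesis. Its proof, the only one we know of, passes through four lemmas, three of which analyze implicitly defined minimizers.

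Related comparisons between the lasso and its population, or \emph{noiseless}, version have appeared since. \citet{vdG2018} compared the optimality conditions of the two problems in order to bound prediction error. \citet{ZWS2021} showed that the two select the same features with high probability, and used this to justify classical inference after selection. However, they work under different conditions, and study different statistics.

An older line of work analyzes the lasso by guessing its signs, writing the corresponding solution in closed form, and checking that it is optimal \citep{fuchs2005,ZY2006,wainwright2006}. There the guess is the sign pattern of the true coefficients, and the check relies on an incoherence or irrepresentable condition, which need not hold for the penalized score test. \citet[Lemma~5]{TT2012} used the same device to show that the lasso fit is affine near almost every outcome vector, but without quantifying the neighborhood.

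In this paper, we apply that device at the noiseless lasso solution. The closest earlier argument is the proof of Proposition~1 in \citet{wainwright2006}, and the two families of linear forms in $\beps$ that we control are the ones that appear there. What we add is the observation that, with this centering, the shrinkage bias is absorbed into a fixed residual vector which the null hypothesis makes orthogonal to $\x$. The test statistic can then be computed exactly, with no remainder to estimate. We quote no result about the lasso estimator, and the only limit theorem we need is Lyapunov's.

Section~\ref{sec:test} recalls the test and its null hypothesis. Section~\ref{sec:null} states the theorem, compares the two proofs (Section~\ref{sec:compare}), and explains a convention needed when just one feature is active (Section~\ref{sec:one}). Section~\ref{sec:discussion} notes some by-products. The complete proof is in the Appendix.

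\section{The penalized score test}\label{sec:test}

We keep the notation of \citet{VSW2014}. Every feature is centered and has squared Euclidean norm $n$. Centering $\y$ as well would change neither the statistic nor the null hypothesis, so we leave it uncentered. Fix a tuning parameter $\lambda>0$, and let $\hat\bb^0_\lambda$ be any minimizer over $\mathbb{R}^{d-1}$ of
\begin{equation}\label{eq:Q}
Q(\bb)=\frac{1}{2n}\|\y-\Z\bb\|_2^2+\lambda\|\bb\|_1 .
\end{equation}
The lasso-penalized score statistic is
\[
T_\lambda=\x^T(\y-\Z\hat\bb^0_\lambda)/\sqrt n .
\]

\subsection{What does the null hypothesis say?}

Let $(a_\lambda,\bb_\lambda)$ minimize the population criterion $\E\|\y-a\x-\Z\bb\|_2^2/(2n)+\lambda\|\bb\|_1$, in which $a$ is not penalized. The null hypothesis is $H_{0,\lambda}:a_\lambda=0$. Write $\A$ for the support of $\bb_\lambda$, and $\bu=\E\y-a_\lambda\x-\Z\bb_\lambda$ for the population residual. First-order optimality in $a$ and in $\bb$ gives
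\begin{equation}\label{eq:pop}
\x^T\bu=0,\qquad \Z^T\bu/n=\lambda\btau,
\end{equation}
where $\tau_j=\sign(b_{\lambda,j})$ for $j\in\A$ and $|\tau_j|\le1$ otherwise. The null hypothesis therefore says that
\begin{equation}\label{eq:decomp}
\y=\Z\bb_\lambda+\bu+\beps,
\end{equation}
with $\bu$ non-random and orthogonal to $\x$. Equations \eqref{eq:pop} and \eqref{eq:decomp} are all that we will use about the mean of $\y$.

\section{The null distribution of the lasso-penalized score test}\label{sec:null}

In this section we state the limit theorem as Proposition~\ref{prop:main}. Put $q=|\A|$, $b_{\min}=\min_{j\in\A}|b_{\lambda,j}|$ and $\bSigma_\A=\Z_\A^T\Z_\A/n$. Let $\PA$ be the orthogonal projection onto the column space of $\Z_\A$, and let $\br=(\I-\PA)\x$. If $\A$ or $\A^c$ is empty, terms and conditions that refer to its elements are omitted; in particular, $\PA=\mathbf 0$ when $q=0$.

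The conditions of \citet{VSW2014} are listed below under their original labels. The positive constants $\lambda,\sigma_\epsilon,\delta,c,h,\eta$ do not change with $n$, while the design and the coefficients may.
\begin{itemize}
\item[({\bf A1})] Model \eqref{eq:model} holds for a non-random design, with i.i.d.\ errors satisfying $\E\epsilon_i=0$ and $\E\epsilon_i^2=\sigma_\epsilon^2$.
\item[({\bf A2})] $\|\br\|_\infty/\|\br\|_2\to0$.
\item[({\bf A3})] $|\tau_j|\le1-\delta$ for every $j\notin\A$.
\item[({\bf A4})] $\|\Z_{\A^c}^T\Z_\A/n\|_\infty=o\big(\sqrt{n/(q\log q)}\big)$.
\item[({\bf A5})] (i) $\Pr(|\epsilon_i|>s)<2\exp(-hs^2)$ whenever $s>c$. (ii) The entries of $\Z$ are uniformly bounded.
\item[({\bf A6})] No eigenvalue of $\bSigma_\A$ is below $\eta$, and $\log(d)/n+q\log(q)/(nb_{\min}^2)\to0$.
\end{itemize}
Here $\log q$ is to be read as $\log2$ when $q=1$. The original proof makes this reading tacitly, since its maximal inequality is established for two or more variables, and Section~\ref{sec:one} shows that the theorem is false without it.

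We will not need ({\bf A4}) or ({\bf A5})(ii). Moreover, $\log(2q)\le q\log(\max\{q,2\})$ for all $q\ge1$, so ({\bf A6}) implies the following weaker condition, which is enough for us.
\begin{itemize}
\item[({\bf A6}$'$)] No eigenvalue of $\bSigma_\A$ is below $\eta$, and $\log(d)/n+\log(2q)/(nb_{\min}^2)\to0$.
\end{itemize}

\begin{proposition}\label{prop:main}
Suppose that $H_{0,\lambda}$ is true, and that {\rm({\bf A1})--({\bf A3})}, {\rm({\bf A5})(i)} and {\rm({\bf A6}$'$)} are satisfied. With probability tending to one, the minimizer $\hat\bb^0_\lambda$ is unique, its support is $\A$, and $T_\lambda=\br^T\beps/\sqrt n$. Moreover,
\begin{equation}\label{eq:clt}
\frac{T_\lambda}{\sigma_\epsilon\sqrt{\x^T(\I-\PA)\x/n}}\to_d N(0,1).
\end{equation}
In particular, \eqref{eq:clt} holds under $H_{0,\lambda}$ and {\rm({\bf A1})--({\bf A6})}.
\end{proposition}

The last sentence is Proposition~3 of \citet{VSW2014}. The idea of our proof is to split the errors in \eqref{eq:decomp} into two orthogonal pieces:
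\begin{equation}\label{eq:split}
\y=\underbrace{\Z\bb_\lambda+\PA\beps}_{\text{fit}}\;+\;\underbrace{\bu+(\I-\PA)\beps}_{\text{residual}} .
\end{equation}
The piece $\PA\beps$ moves only the active coefficients. The piece $(\I-\PA)\beps$ moves only the inner products of the residual with the inactive features. As long as the first changes no sign, and the second keeps those inner products below $n\lambda$ in absolute value, \eqref{eq:split} is the lasso's own decomposition of $\y$. Multiplying the residual by $\x^T$ then removes $\bu$ and leaves $\br^T\beps$.

\subsection{Comparison with the original proof}\label{sec:compare}

After a sub-Gaussian maximal inequality (their Lemma~A.1), \citet{VSW2014} obtain an $\ell_2$ rate for the lasso restricted to $\A$, by bounding its objective on a small sphere (their Lemma~A.2). They combine this rate with ({\bf A4}) and the uniqueness of lasso fitted values to show that the restricted and full problems have the same solution (their Lemma~A.3). They use the rate again to recover the signs and derive an expansion with an $o_p(1)$ remainder (their Lemma~A.4), which is finally substituted into $T_\lambda$.

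In our proof, the single identity \eqref{eq:identity} does the work of the last three lemmas. It gives optimality, uniqueness and the support at once, for a vector that is linear in the errors by construction. This also explains why ({\bf A4}) disappears. The original argument bounds $\Z_{\A^c}^T\beps$ and the effect of estimation error separately, the latter through a matrix norm. Kept together, the two equal $\Z_{\A^c}^T(\I-\PA)\beps$, and a projection cannot lengthen a column of $\Z$, however correlated the features are.

\subsection{The case of one active feature}\label{sec:one}

If $q\log q$ were taken to be zero at $q=1$, then ({\bf A6}) would leave $b_{\min}$ unrestricted. The following example, which is not needed for the proof, shows that \eqref{eq:clt} could then fail. It is an instance of the two-variable setting that \citet[Section~3.4]{VSW2014}, following \citet{LP2005}, use to study thresholding.

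Let $d=2$, let $n$ be a multiple of $8$, and form $\x$ and the single column $\z$ of $\Z$ by repeating the blocks $(1,1,1,-1,1,-1,-1,-1)$ and $(1,1,1,1,-1,-1,-1,-1)$, so that $\x^T\z/n=1/2$. Take
\[
\y=\z/\sqrt n+\bu+\beps,\qquad \bu=\tfrac{4\lambda}{3}(\z-\x/2),\qquad \beps\sim N_n(\mathbf 0,\I).
\]
Since $\x^T\bu=0$ and $\z^T\bu/n=\lambda$, we have $(a_\lambda,b_\lambda)=(0,1/\sqrt n)$ and $\br=\x-\z/2$. All six conditions hold under the literal reading. The variables $G_1=\z^T\beps/\sqrt n$ and $G_2=\br^T\beps/\|\br\|_2$ are independent standard normals, and $\z^T\y/n=\lambda+(1+G_1)/\sqrt n$. Soft-thresholding gives $\hat b^0_\lambda=\max\{1+G_1,0\}/\sqrt n$ on the event $1+G_1\ge-2\lambda\sqrt n$, whose probability tends to one. On that event the left side of \eqref{eq:clt} equals
\[
G_2+\min\{1+G_1,0\}/\sqrt3 .
\]
The law of this variable does not depend on $n$ and has a negative mean, so the limit is not $N(0,1)$.

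\section{Discussion}\label{sec:discussion}

We have shown that the lasso-penalized score statistic is asymptotically normal because, outside a rare event, it equals a weighted sum of the errors. The bound \eqref{eq:prob} on the probability of that event holds for every $n$, which has two further consequences. First, for normal errors and $\br\ne\mathbf 0$, the weighted sum is exactly normal, so \eqref{eq:prob} also bounds the total variation distance between the left side of \eqref{eq:clt} and $N(0,1)$, without ({\bf A2}). Second, $\lambda$ and $\delta$ may shrink with $n$, provided that $\log(d)/(n\lambda^2\delta^2)\to0$.

Like the original theorem, Proposition~\ref{prop:main} concerns a non-random tuning parameter and the hypothesis $a_\lambda=0$. It makes no claim about a data-driven $\lambda$, or about the hypothesis $\alpha=0$.

\appendix
\section{Appendix: Technical Proofs}

We begin with Lemma~\ref{lem:tail}, the textbook Hoeffding inequality for sub-Gaussian variables \citep[see e.g.][Chapter~2]{vershynin2018}, whose proof is included only for completeness. Proposition~\ref{prop:main} is then proven directly.

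\begin{lemma}\label{lem:tail}
Under {\rm({\bf A1})} and {\rm({\bf A5})(i)} there is a constant $\kappa>0$, depending only on $c$ and $h$, such that $\E\epsilon_1^4\le2\kappa^2$ and
\[
\Pr(|\w^T\beps|\ge m)\le2\exp\{-m^2/(4\kappa v)\}
\]
for all $m,v>0$ and all fixed $\w\in\mathbb{R}^n$ with $\|\w\|_2^2\le v$.
\end{lemma}

\begin{proof}
Integrating the tail bound gives $\E e^{h\epsilon_1^2/2}\le K\equiv e^{hc^2/2}+2$. Hence $\E\epsilon_1^{2k}\le K\,k!\,(2/h)^k\le k!\,\kappa^k$ for $k\ge1$, where $\kappa=2K/h$. Since $\E e^{-t\epsilon_1}\ge1$ by Jensen's inequality, and $(2k)!\ge2(k!)^2$,
\[
\E e^{t\epsilon_1}\le2\,\E\cosh(t\epsilon_1)-1\le1+\sum_{k\ge1}\frac{2\,k!}{(2k)!}(\kappa t^2)^k\le e^{\kappa t^2},\qquad t\in\mathbb{R}.
\]
Independence and Markov's inequality give $\Pr(\pm\w^T\beps\ge m)\le e^{\kappa vt^2-tm}$ for $t>0$. Take $t=m/(2\kappa v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
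Let $\W=(\Z_\A^T\Z_\A)^{-1}\Z_\A^T$, and let $\cE$ be the event that
\begin{equation}\label{eq:event}
\|\W\beps\|_\infty<b_{\min}\qquad\text{and}\qquad\|\Z_{\A^c}^T(\I-\PA)\beps/n\|_\infty<\lambda\delta .
\end{equation}

\emph{Step 1: on $\cE$, the statistic is linear.} Define $\tilde\bb$ by $\tilde\bb_\A=\bb_{\lambda\A}+\W\beps$ and $\tilde\bb_{\A^c}=\mathbf 0$. Then $\Z\tilde\bb=\Z\bb_\lambda+\PA\beps$, so \eqref{eq:decomp} and \eqref{eq:pop} give
\begin{equation}\label{eq:resid}
\y-\Z\tilde\bb=\bu+(\I-\PA)\beps,\qquad
\bg\equiv\Z^T(\y-\Z\tilde\bb)/n=\lambda\btau+\Z^T(\I-\PA)\beps/n .
\end{equation}
Suppose that $\cE$ occurs. For $j\in\A$ we have $g_j=\lambda\tau_j=\lambda\,\sign(\tilde b_j)$, because $\Z_\A^T(\I-\PA)=\mathbf 0$ and $|\tilde b_j-b_{\lambda,j}|<b_{\min}$. For $j\notin\A$ we have $\tilde b_j=0$, and $|g_j|<\lambda(1-\delta)+\lambda\delta=\lambda$ by ({\bf A3}). In particular $\bg^T\tilde\bb=\lambda\|\tilde\bb\|_1$. Expanding the square in \eqref{eq:Q}, we obtain for every $\bb$
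\begin{align}
Q(\bb)-Q(\tilde\bb)
&=\frac1{2n}\|\Z(\bb-\tilde\bb)\|_2^2-\bg^T(\bb-\tilde\bb)+\lambda\|\bb\|_1-\lambda\|\tilde\bb\|_1\nonumber\\
&=\frac1{2n}\|\Z(\bb-\tilde\bb)\|_2^2+\sum_{j=1}^{d-1}\big(\lambda|b_j|-g_jb_j\big).\label{eq:identity}
\end{align}
Every term in \eqref{eq:identity} is non-negative. If all of them vanish, then $\bb_{\A^c}=\mathbf 0$ because $|g_j|<\lambda$ off $\A$, and then $\bb_\A=\tilde\bb_\A$ because $\Z_\A$ has full column rank. So $\tilde\bb$, whose support is $\A$, is the only minimizer of $Q$. By \eqref{eq:resid} and $\x^T\bu=0$,
\[
\sqrt n\,T_\lambda=\x^T\bu+\x^T(\I-\PA)\beps=\br^T\beps .
\]

\emph{Step 2: $\cE$ is likely.} The rows of $\W$ have squared norm at most $1/(n\eta)$, since $\W\W^T=(n\bSigma_\A)^{-1}$. The rows of $\Z_{\A^c}^T(\I-\PA)/n$ have squared norm at most $1/n$, since $\I-\PA$ is an orthogonal projection and the columns of $\Z$ have squared norm $n$. Applying Lemma~\ref{lem:tail} to each row and summing,
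\begin{equation}\label{eq:prob}
\Pr(\cE^c)\le2q\exp\Big(-\frac{n\eta b_{\min}^2}{4\kappa}\Big)+2d\exp\Big(-\frac{n\lambda^2\delta^2}{4\kappa}\Big).
\end{equation}
By ({\bf A6}$'$), $\log2\le\log(2q)=o(nb_{\min}^2)$ and $\log(2d)=o(n)$, so both terms tend to zero.

\emph{Step 3: the limit.} Since $\|\br\|_2^2=\x^T(\I-\PA)\x$, on $\cE$ the left side of \eqref{eq:clt} equals $\sum_{i=1}^n\xi_i$, where $\xi_i=r_i\epsilon_i/(\sigma_\epsilon\|\br\|_2)$. The $\xi_i$ are independent with mean zero, and their variances sum to one. Lyapunov's central limit theorem \citep[Theorem~27.3]{billingsley1995} states that such sums converge in distribution to $N(0,1)$ if $\sum_i\E\xi_i^4\to0$. Here
\[
\sum_{i=1}^n\E\xi_i^4\le\frac{2\kappa^2}{\sigma_\epsilon^4}\,\frac{\|\br\|_\infty^2}{\|\br\|_2^2}\to0
\]
by ({\bf A2}). As $\Pr(\cE)\to1$, \eqref{eq:clt} follows.
\end{proof}

\end{document}
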